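# Forests by levels: a short proof of the Gabow–Westermann bounds for the k-forest problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-forest problem asks for k edge-disjoint forests of largest total size in a graph with n vertices and m edges. For k ≥ 2 and n′ = min{n, 2m/k}, we solve it deterministically in O(m) space and time

$$O\big(m+\min\{(kn')^{3/2}\sqrt{\log n'},\ k(n')^2\log n'\}\big).$$

Parallel edges are allowed and isolated vertices are ignored. This one algorithm gives both of the main k-forest bounds of Gabow and Westermann. The only outside result used in the proof is the dynamic tree data structure.

## 1. Introduction.

Packing forests is the basic example of Edmonds' matroid partitioning problem [E]. Gabow and Westermann [GW] gave fast algorithms for it and applied them to arboricity, rigidity and the Shannon switching game. This paper gives a short proof of their main result, the bounds for the unweighted k-forest problem (Theorems 3.1 and 3.3 of [GW]). Table I compares the bounds.

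Let G = (V, E) have n vertices and m edges, with no loops or isolated vertices. Parallel edges are allowed. Fix an integer k ≥ 2, since k = 1 asks only for a spanning forest. A *packing* consists of k edge-disjoint forests F₁, …, F_k. The *k-forest problem* is to find a packing with as many edges as possible. We write log x for max{1, log₂ x} and, following [GW], put

$$n'=\min\{n,\,2m/k\},\qquad m'=m+n'\log n'.$$

| Source | Time |
|---|---|
| [GW], first algorithm | $k^{3/2}n'\sqrt{m'}$ |
| [GW], second algorithm | $k(n')^2\log k$ |
| Theorem 4.1 below | $\min\{(kn')^{3/2}\sqrt{\log n'},\ k(n')^2\log n'\}$ |

*Table I. Asymptotic bounds, omitting O(m) time to read the input. The space is O(m) throughout. The last line implies the other two (Corollary 4.2).*

The first algorithm of [GW] calls the matroid intersection routine of Gabow and Stallmann [GS], which finds batches of shortest augmenting paths. It finishes with single paths, using the linear-time set merging of [GT]. The second algorithm finds k pseudoforests by flow techniques. It then turns them into forests by divide-and-conquer, relying on a result of Picard and Queyranne [PQ].

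Later, Quanrud [Q] and Blikstad, Mukhopadhyay, Nanongkai and Tu [BMNT] achieved time $m+(kn)^{3/2}$ up to logarithmic factors, by push-relabel and by blocking flows respectively. Faster algorithms are now known [AK, FSWZ, GHJ+]. In particular, [FSWZ] solves the problem in randomized time $m^{1+o(1)}$. These depend on almost-linear-time flow algorithms. Our aim is a short proof, and we do not match their speed.

The simplification comes from one rule. We keep a chain of successively finer partitions of V. An edge goes to the first level j that separates its ends, and it enters forest number j mod k with weight j. If it closes a cycle, a lightest edge of the cycle is evicted and treated in the same way. Each insertion merges two classes at one level, and this bounds the time. The pigeonhole principle shows that the resulting packing is nearly maximum. No blocking flows, distance labels or pseudoforests are needed. A standard search then adds the few missing edges.

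The closest earlier work is Quanrud's, which builds on Frank and Miklós [FM]. He also limits the number of levels and finishes with augmenting paths. He maintains k possibly overlapping bases under push-relabel invariants, with spans nested level by level, and carries a nesting invariant into the path search. Our chain can be viewed as his nesting, with the level and the forest index combined into one integer. The forests stay disjoint, one identity (Lemma 2.2) describes the chain, and the search can start from any packing.

Several other ingredients have precedents. Chains of partitions occur in Kaiser's proof of the tree-packing theorem [K] and, following Quanrud, in [GH]. Van den Heuvel and Thomassé [HT] push matroid elements around a circle. Exchanges guided by rising prices are the basis of auction algorithms for matroid intersection [BT, HK]. Our final search is the cyclic scanning of Roskind and Tarjan [RT], with their clumps. We prove it in full but claim no new idea there. From [GW] we take the removal of low-degree vertices, the balancing of two stages, and the principle that failed searches add little to the cost.

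Section 2 finds a nearly maximum packing, Section 3 completes it, and Section 4 derives the bounds. We close this section with notation and two data structures.

Subscripts of forests are read modulo k. An edge is *unused* if it is in no forest of the packing. The *deficiency* of a packing is the number of edges by which it falls short of maximum. An edge is *inside* a partition P of V if its ends are in the same class, and |P| is the number of classes.

*Dynamic trees* [ST] maintain an edge-weighted forest on n vertices in O(n) space. In O(log n) amortized time they can add an edge joining two trees, delete an edge, test whether two vertices are connected, or find a lightest edge on the path between two vertices.

A *name array* stores a partition by recording the class name of each vertex, together with a list of each class. Two classes are merged by renaming the smaller. A lookup takes O(1) time. All merges together take O(n log n) time, because a vertex's class at least doubles whenever the vertex is renamed.

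## 2. Levels and evictions.

This section finds a packing of small deficiency. We measure deficiency by the usual count.

**Lemma 2.1.** *Suppose every unused edge is inside a partition P, and each Fᵢ has at least n − |P| − d edges inside P. Then the deficiency is at most kd.*

*Proof.* No forest has more than n − |P| edges inside P, and the packing contains every edge that is not inside P. ∎

For a weighted forest F on V, let $P_t(F)$ be the partition of V into the components formed by the edges of weight at least t. Thus $P_{t+1}(F)$ refines $P_t(F)$.

The operation *insert*(F, e, j) adds e to F with weight j. If this closes a cycle, it *evicts* (deletes) a lightest edge of the cycle. The eviction changes no partition, since an evicted edge of weight at least t lies on a cycle of such edges. Hence:

> (∗) For t ≤ j, *insert*(F, e, j) merges the classes of $P_t(F)$ containing the ends of e, if they are distinct. For t > j it leaves $P_t(F)$ unchanged.

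The algorithm has an integer parameter ℓ ≥ 1. It uses the *levels* 1, …, h, where h = kℓ + 1. Besides F₁, …, F_k it keeps an auxiliary forest W of copies of edges. All these forests start empty. Write $P_t=P_t(W)$.

***Level Step.*** For each edge e of G in turn, do the following.

1. If e is inside $P_h$, leave it unused and go on to the next edge of G.
2. Let j be the least level such that e is not inside $P_j$. Execute *insert*(W, e, j) on a copy of e, discarding any copy that is evicted. Execute *insert*($F_j$, e, j).
3. If an edge f was evicted from $F_j$, set e ← f and return to line 1.

The edge in hand belongs to no Fᵢ, so the Fᵢ always form a packing.

**Lemma 2.2.** *Each execution of line 2 merges two classes of $P_j$, changes no other $P_t$, and preserves the identities*

$$P_t(F_t)=P_t\qquad(t=1,\dots,h).$$

*Proof.* The identities hold initially. Apply (∗) to both insertions. For t > j neither side changes. For t < j neither side changes, because e is already inside $P_t=P_t(F_t)$. For t = j the same two distinct classes are merged on both sides. ∎

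**Lemma 2.3.** *The Level Step finds a packing of deficiency at most k⌊(n − 1)/ℓ⌋. It uses O(m + kℓn log n) time and O(m + kn) space.*

*Proof.* Each level admits at most n − 1 merges, so line 2 is executed at most h(n − 1) times. In that line, j = 1 if W does not connect the ends of e. Otherwise j is one more than the least weight on the path joining them in W. With the k + 1 forests stored as dynamic trees, line 2 therefore takes O(log n) amortized time. With $P_h$ also kept in a name array, line 1 takes O(1) time. This gives the time and space bounds.

At the end every unused edge is inside $P_h$, since classes never split. Hence it is inside every $P_t$. Let $c_t=|P_t|$, so that

$$1\le c_1\le c_2\le\dots\le c_{k\ell+1}\le n.$$

Put d = ⌊(n − 1)/ℓ⌋. One of the ℓ levels j = 1, k + 1, …, (ℓ − 1)k + 1 satisfies $c_{j+k}-c_j\le d$.

As t runs from j to j + k − 1, $F_t$ runs through all k forests. By Lemma 2.2, the number of edges of weight at least t in $F_t$ is $n-c_t\ge n-c_j-d$. These edges are inside $P_t$, and therefore inside $P_j$. Apply Lemma 2.1 to $P_j$. ∎

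## 3. Clumps and cyclic scanning.

This section turns an arbitrary packing into a maximum one. Weights and levels play no further role.

We maintain a partition of V into *clumps*, which here are vertex sets that induce a tree in every Fᵢ. Initially the clumps are single vertices. Searches take place in the graph with each clump contracted to a *node*. There each Fᵢ is still a forest. Conversely, any forest on the nodes, together with the trees of Fᵢ within the clumps, is a forest of G. Edges within clumps are never moved.

A *search* starts from an unused edge e that joins distinct nodes. Let u be one of them, and direct e away from u. The *next forest* of e is F₁, and the next forest of an edge of Fᵢ is $F_{i+1}$. The search uses a first-in first-out queue that initially holds e. All forest edges start unlabeled.

***Scan Step.*** If the queue is empty, the search *fails*. Otherwise remove its first edge g. If the ends of g are in different trees of its next forest, the search *succeeds*. If not, let π(g) be the path in that forest from the tail of g to its head. Take the unlabeled edges of π(g) in path order. Give each the label g, direct it along the path, and append it to the queue. Then repeat this step.

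Let Aᵢ consist of u and the labeled edges of Fᵢ.

**Lemma 3.1.** *Each Aᵢ is a tree, and the tail of each of its edges is u or an end of an earlier edge of Aᵢ. The edges labeled in scanning g form the path from Aᵢ to the head of g, where Fᵢ is the next forest of g.*

*Proof.* Use induction on the scans. The tail of g is either u or an end of an earlier edge g′ from the same forest as g. In the second case g′ has been scanned, so π(g′) ⊆ Aᵢ. In both cases π(g) starts in Aᵢ. A path in a forest cannot return to a subtree it has left. So the unlabeled edges form a final segment of π(g), possibly empty, that begins in Aᵢ. All the assertions follow. ∎

**Lemma 3.2.** *After a successful search, e can be added to the packing by moving labeled edges between forests. After a failed search, all the Aᵢ have the same node set X, and X contains both ends of e.*

*Proof.* Suppose the search succeeds at g. Following labels back gives edges $e=e_0,e_1,\dots,e_s=g$, where $e_a$ is the label of $e_{a+1}$. Move $e_s,e_{s-1},\dots,e_0$, in this order, each to its next forest. The first move creates no cycle, by the definition of success.

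For a < s, the path $\pi(e_a)$ contains $e_{a+1}$. It contains none of $e_{a+2},\dots,e_s$, as these were still unlabeled after $e_a$ was scanned. So the path is intact until $e_{a+1}$ leaves it. That departure disconnects the ends of $e_a$ in its next forest, and moving $e_a$ creates no cycle.

Suppose the search fails. Then every edge of Aᵢ has been scanned, so every node of Aᵢ belongs to $A_{i+1}$. Going around the k forests shows that the node sets are equal. They contain the ends of e because π(e) ⊆ A₁. ∎

***Finish Step.*** Take each unused edge e in turn. If its ends are in different clumps, search from e. On success, add e as in Lemma 3.2. On failure, merge the nodes of X into one clump.

**Lemma 3.3.** *Given a packing of deficiency Δ, the Finish Step finds a maximum packing. It uses O(m + n log n + (Δ + 1)kn) time and O(m + kn) space.*

*Proof.* By Lemma 3.2, each merged set is a clump. A used edge never becomes unused, so at the end every unused edge lies within a clump. Lemma 2.1, applied to the clumps with d = 0, shows that the packing is maximum. In particular, exactly Δ searches succeed.

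Store the clumps in a name array. At the start and after each success, erase all labels and root every tree of every forest. For each node and forest, record the name of its tree, its parent edge, and a *number*, initially its depth. This takes O(kn) time. We will use only that a child's number exceeds its parent's. During a search, mark the nodes of each Aᵢ and keep track of its *top*, the node nearest the root.

In scanning g, the tree names decide success in O(1) time. Otherwise, by Lemma 3.1, we need only the path from Aᵢ to the head w of g. Put one pointer at the top of Aᵢ and another at w. Repeatedly move the pointer with the larger number to its parent, breaking ties arbitrarily. Stop when the pointers meet or the second is in Aᵢ.

If w descends from the top, only the second pointer moves, and it stops on reaching Aᵢ. If not, the pointers meet at the nearest common ancestor, which becomes the new top. Either way they traverse exactly the required path. So a search, including any moves of edges, takes time O(k) plus O(1) per labeled edge. For a successful search this is O(kn).

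A failed search labels k(|X| − 1) edges, where |X| ≥ 2. These edges disappear into the new node. In each forest the new node is left unmarked, and it inherits the tree name, parent edge and number of the top of Aᵢ. Children still have larger numbers than their parents. Apart from updating the name array, a failure thus costs O(k(|X| − 1)). It reduces the number of nodes by |X| − 1, so all failures together cost O(kn). ∎

## 4. The k-forest algorithm.

This section combines the two steps and recovers the bounds of [GW].

**Theorem 4.1.** *For k ≥ 2, the k-forest problem on a multigraph without isolated vertices can be solved deterministically in O(m) space and time*

$$O\big(m+\min\{(kn')^{3/2}\sqrt{\log n'},\ k(n')^2\log n'\}\big).$$

*Proof.* Set aside the vertices of degree at most k, with their edges. Once the remaining graph is solved, restore them one at a time. Put the edges from a restored vertex to the vertices already present into distinct forests. This creates no cycle and uses every edge that was set aside, so a maximum packing stays maximum. The work is O(m).

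The remaining graph has r ≤ n′ vertices, and we may assume r ≥ 2. Run the Level Step on it, then the Finish Step. Since kr ≤ 2m, the space is O(m). By Lemmas 2.3 and 3.3, the time is

$$O\big(m+k\ell r\log r+k^2r\lfloor (r-1)/\ell\rfloor\big).$$

Taking $\ell=\lceil\sqrt{kr/\log r}\,\rceil$ gives $O(m+(kr)^{3/2}\sqrt{\log r})$. Taking ℓ = r makes the last term vanish and gives $O(m+kr^2\log r)$. Use the better of the two choices. ∎

**Corollary 4.2 (Gabow and Westermann).** *Under the same assumptions, the k-forest problem can be solved in O(m) space and time*

$$O\big(m+\min\{k^{3/2}n'\sqrt{m'},\ k(n')^2\log k\}\big).$$

*For a simple graph with k ≤ m, the additive term m can be dropped.*

*Proof.* The first bound follows from

$$(kn')^{3/2}\sqrt{\log n'}=k^{3/2}n'\sqrt{n'\log n'}\le k^{3/2}n'\sqrt{m'}.$$

If k ≥ n′, the second follows from log n′ ≤ log k. If k < n′, then k log n′ = O(n′ log k), because x/log x increases for x ≥ 3. Hence

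$$(kn')^{3/2}\sqrt{\log n'}=kn'\sqrt{n'\cdot k\log n'}=O\big(k(n')^2\sqrt{\log k}\big).$$

Finally let G be simple and k ≤ m. Both terms of the minimum are then at least m. This follows from m ≤ n² when n′ = n, and by substitution when n′ = 2m/k. ∎

The case k > m is trivial, since each edge can have its own forest. Theorem 4.1 also covers the third k-forest bound of [GW] (their Theorem 3.4), which contains the term $k^{3/2}n'\sqrt{kn'+n'\log n}$.
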